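# A SHARP SMOOTHNESS THRESHOLD FOR LARGE DEVIATIONS OF RECURSIVE ALGORITHMS WITH VANISHING TRANSITION DENSITIES

Claude

*Autonomous unpublished manuscript*

We study the recursion $X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\zeta_n)$ in $\mathbb R^d$, with $b$ bounded and Lipschitz in the state. The noise is Markov, has a bounded, state dependent transition density, and is uniformly recurrent after a fixed number of steps. The one-step density may vanish, and nothing is assumed about the geometry of its zeros. We determine how smooth the density must be in the state to guarantee a large deviations principle. If it is uniformly Gevrey of order $s\le2$, the principle holds with the usual action, along $\varepsilon=1/n$, for almost every starting point. Under a bounded density condition on the increments, it holds as $\varepsilon\to0$ for every starting point. For each $s>2$ we construct planar examples, with discrete or with absolutely continuous increments, for which no rate function gives such a principle, at any point of an open set. For Denjoy–Carleman classes with $M_k/k!$ logarithmically convex, the dividing condition is $\sum kM_{k-1}/M_k=\infty$.

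*AMS subject classifications.* Primary 60F10; secondary 62L20, 26E10.

*Key words and phrases.* Large deviations, recursive algorithms, state dependent noise, Gevrey classes, Remez inequality.

## 1. Introduction

Dupuis [5] proved a large deviations principle for algorithms of the form

$$X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\zeta_n),\qquad X_0^\varepsilon=x,\tag{1.1}$$

in which the law of the noise depends on the current state. In verifying his hypotheses for Markov noise [5, Lemmas 4.1 and 4.2], he uses transition probabilities that are Lipschitz in the state and are either bounded below or identically zero. We ask whether the second requirement can be removed. It turns out that it cannot be removed for $C^\infty$ data, that it can be removed for analytic data, and that the boundary lies at Gevrey order 2.

Let $x^\varepsilon\in C[0,1]$ be the linear interpolation with $x^\varepsilon(n\varepsilon)=X_n^\varepsilon$. By a large deviations principle (L.D.P.) with functional $S$ we mean that $S$ has compact level sets and that

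$$\limsup_\varepsilon\varepsilon\log P\{x^\varepsilon\in A\}\le-\inf_AS\quad\text{for closed }A,\tag{1.2}$$

$$\liminf_\varepsilon\varepsilon\log P\{x^\varepsilon\in A\}\ge-\inf_AS\quad\text{for open }A.\tag{1.3}$$

NOTATION. The closed ball of radius $r$ about $x$ is $\{x\}^r$, Lebesgue measure is vol, and $\|\cdot\|$ is the supremum norm. We usually write $X_n$ for $X_n^\varepsilon$.

*The model.* Let $(E,\lambda)$ and $(U,\nu)$ be standard Borel probability spaces. A *transition* is a point $z=(\xi,u,\psi)$ of $Z=E\times U\times E$, and $\Lambda=\lambda\otimes\nu\otimes\lambda$. We are given measurable functions $b(x,z)\in\mathbb R^d$ and $p(x,z)\ge0$, where $p(x,\xi,\cdot,\cdot)$ is a probability density with respect to $\nu\otimes\lambda$. Conditionally on the past, $(u_n,\xi_{n+1})$ has density $p(X_n,\xi_n,\cdot,\cdot)$, and (1.1) is applied with $\zeta_n=(\xi_n,u_n,\xi_{n+1})$. We write $P_{x,\xi}$ when $X_0=x$ and $\xi_0=\xi$.

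Up to a shift of index, Sections 4.3 and 4.4 of [5] correspond to $U$ a single point and $U$ finite. When $E$ is a single point, $X_n$ is a Markov chain of the kind studied by Azencott and Ruget [3].

ASSUMPTION B1. There is $K\ge1$ such that, for every $z$, both $b(\cdot,z)$ and $p(\cdot,z)$ are bounded by $K$ and Lipschitz with constant $K$.

ASSUMPTION B2. There are $m\ge1$ and $a>0$ such that, with the state frozen at any $x$, the $m$-step transition density of $\xi_n$ with respect to $\lambda$ is everywhere at least $a$.

Let $1\le\mu_1\le\mu_2\le\cdots$ and $M_k=k!\,\mu_1\cdots\mu_k$. A bounded smooth function $f$ belongs to $C^\mu$ if, for some $K_1$,

$$|\partial_v^kf|\le K_1^kM_k\qquad\text{for all }k\ge1\text{ and all unit vectors }v.$$

The Gevrey class of order $s\ge1$ is given by $\mu_k=k^{s-1}$, and $s=1$ is the analytic class.

ASSUMPTION B3. The functions $p(\cdot,z)$ belong to $C^\mu$, with $K_1$ independent of $z$.

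The last assumption is optional. It excludes lattice effects.

ASSUMPTION B4. For all $x,\xi,\psi$, the image of $\nu$ under $u\mapsto b(x,\xi,u,\psi)$ has a Lebesgue density bounded by $K$.

Let $\zeta^x_i$ be the transitions of the frozen chain, and set

$$H(x,\alpha)=\lim_n\frac1n\log E_\xi\exp\Big\langle\alpha,\sum_{i<n}b(x,\zeta_i^x)\Big\rangle,\qquad L(x,\beta)=\sup_\alpha[\langle\alpha,\beta\rangle-H(x,\alpha)].\tag{1.4}$$

The action is $S_x(\phi)=\int_0^1L(\phi,\dot\phi)\,dt$ for absolutely continuous $\phi$ with $\phi(0)=x$. It is infinite for all other paths.

**THEOREM 1.1.** *Assume B1–B3, with $\sum1/\mu_k=\infty$.*

(a) *For each $\xi\in E$ and Lebesgue almost every $x$, the L.D.P. with functional $S_x$ holds under $P_{x,\xi}$ along $\varepsilon=1/n$.*

(b) *If B4 also holds, then for every $x$ the L.D.P. with functional $S_x$ holds as $\varepsilon\to0$ under $P_{x_\varepsilon,\xi_\varepsilon}$, for any $x_\varepsilon\to x$ and any $\xi_\varepsilon\in E$.*

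**THEOREM 1.2.** *Suppose $\sum1/\mu_k<\infty$, and let $d=2$. There is a nonempty open set $G$ for which the following hold.*

(a) *There is a model satisfying B1–B3 such that, for every $x\in G$ and $\xi\in E$, no functional satisfies both (1.2) and (1.3) under $P_{x,\xi}$ along $\varepsilon=1/n$.*

(b) *There are a model satisfying B1–B3 and an open set $A$ of paths such that, for every $x\in G$ and $\xi\in E$, we have $\inf_AS_x<\infty$ but $P_{x,\xi}\{x^\varepsilon\in A\}=0$ for all small $\varepsilon$.*

*In both parts $b$ is independent of $x$, and $E$ can be taken to have one point or three points. With either choice, the model can be made to have only three possible increments, or to satisfy B4.*

Thus each conclusion of Theorem 1.1 holds throughout a Gevrey class if and only if its order is at most 2. The threshold is not quasianalyticity: the class of order 2 contains densities that vanish on open sets. Section 6 shows that the two restrictions in Theorem 1.1(a) are needed even for analytic data.

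*Earlier work.* The lower bounds in [3], [5] and [6, Chapter 6] require the set of velocities of finite cost to be essentially constant, or to vary in a Lipschitz manner. Here that set can jump. For state dependent Markov noise, Hult, Lindhe, Nyquist and Wu [10] allow unbounded updates and decreasing steps. They assume that ratios of transition densities at different states are locally bounded, so the zeros cannot depend on the state.

Vanishing rates have been studied mainly for jump processes in continuous time [1, 2, 7, 14, 15]. These works use the structure of a boundary, or monotonicity of the rates, to push a path toward a region where the rates are larger. The closest is that of Agazzi, Andreis, Patterson and Renger [1]. Under cone and monotonicity conditions, they identify decay like $\exp(-1/\mathrm{dist})$ as critical for escape from the degenerate set. This is the decay of a flat function of Gevrey order 2, and integrability of the logarithm of the rate, which is central in [1], also drives our counterexamples. Their theorem allows lattice processes to start at the degenerate set, which Theorem 1.1(a) need not cover. What is new here is that smoothness alone replaces all geometric conditions, together with the exact amount of smoothness required.

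*The method.* A path of finite action uses transitions of density below $e^{-N}$ for a total time $\delta_N$, where $\sum\delta_N<\infty$. Removing these transitions displaces the path by $O(\delta_N)$. The remaining densities behave like polynomials on balls of radius comparable to $1/\mu_N$, so most displacements of that size do little harm. If $\sum1/\mu_N=\infty$, the first scale is below the second for infinitely many $N$.

Section 2 proves the upper bound, and Section 3 removes the rare transitions. Neither uses B3. Section 4 completes the proof of Theorem 1.1, and Section 5 proves Theorem 1.2. Section 6 comments on the hypotheses, including one in [5].

## 2. Upper bounds

We do not have the error estimate, uniform in $\alpha$, that is required by [5, Assumption A2]. We therefore give the standard argument directly.

**THEOREM 2.1.** *Assume B1 and B2. Then $S_x$ has compact level sets, and (1.2) holds with $S=S_x$ under $P_{x_\varepsilon,\xi_\varepsilon}$ whenever $x_\varepsilon\to x$.*

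Let $c_n(x,\alpha,\xi)$ be the expectation in (1.4), and put $C(\alpha)=Ke^{2mK|\alpha|}/a$.

**LEMMA 2.1.** *The limit $H$ exists, is continuous, is convex in $\alpha$ and satisfies $|H|\le K|\alpha|$. Moreover,*

$$C(\alpha)^{-1}e^{nH(x,\alpha)}\le c_n(x,\alpha,\xi)\le C(\alpha)e^{nH(x,\alpha)}.\tag{2.1}$$

PROOF. The $m$th iterate of the kernel

$$k(\xi,\psi)=\int p(x,\xi,u,\psi)e^{\langle\alpha,b(x,\xi,u,\psi)\rangle}\nu(du)\tag{2.2}$$

lies between $ae^{-mK|\alpha|}$ and $Ke^{mK|\alpha|}$. Hence $\sup_\xi c_n\le C(\alpha)\inf_\xi c_n$ for $n\ge m$, and this is also true for $n<m$ because $|b|\le K$. The suprema are submultiplicative and the infima are supermultiplicative. So the limit exists and $\inf_\xi c_n\le e^{nH}\le\sup_\xi c_n$, which gives (2.1). The convergence is therefore locally uniform in $(x,\alpha)$, and the other properties pass to the limit. □

PROOF OF THEOREM 2.1. Since $L(x,\beta)=\infty$ for $|\beta|>K$, only $K$-Lipschitz paths matter. For a step function $\alpha(\cdot)$, the functional

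$$G_\alpha(\phi)=\int_0^1[\langle\alpha,\dot\phi\rangle-H(\phi,\alpha)]\,dt$$

is continuous on these paths. Also $S_{\phi(0)}(\phi)=\sup_\alpha G_\alpha(\phi)$. To see this, restrict the supremum defining $L$ to the first $k$ points of a dense sequence starting at 0, let $k\to\infty$, and approximate the resulting simple functions by step functions. Compactness of the level sets now follows from Ascoli's theorem.

Fix $\alpha(\cdot)$ and an integer $n_0$, and let $C=\max_tC(\alpha(t))$. For any value $\alpha$ of the step function, B1 shows that the conditional expectation of $\exp\langle\alpha,(X_{j+n_0}-X_j)/\varepsilon\rangle$ at time $j$ is $c_{n_0}(X_j,\alpha,\xi_j)+O(\varepsilon)$, uniformly. For small $\varepsilon$ it is thus at most $2Ce^{n_0H(X_j,\alpha)}$. Conditioning successively on blocks of length $n_0$ gives

$$\limsup_\varepsilon\varepsilon\log E\,e^{G_\alpha(x^\varepsilon)/\varepsilon}\le n_0^{-1}\log 2C.$$

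Let $n_0\to\infty$. Chebyshev's inequality then yields

$$\lim_{\delta\to0}\limsup_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|\le\delta\}\le-S_x(\phi),$$

the case $\phi(0)\ne x$ being trivial. The paths $x^\varepsilon$ lie in a fixed compact set, so a finite covering proves (1.2). □

## 3. Removing the rare transitions

In this section we assume B1 and B2.

A *flow* is a nonnegative integrable function $q$ on $Z$. Its marginal densities in $\xi$ and $\psi$ are $q^-$ and $q^+$. It is *stationary* if it has mass 1 and $q^-=q^+$ a.e. Define

$$I(q)=\int q\log\frac{q(z)}{q^-(\xi)}\,d\Lambda,\qquad\ell(x,z)=\log\frac K{p(x,z)}.$$

Both take values in $[0,\infty]$. The functional $I$ is positively homogeneous, and it is subadditive by the log-sum inequality. For stationary $q$, put

$$J(x,q)=I(q)+\int\ell(x,\cdot)q\,d\Lambda-\log K,\qquad b(x,q)=\int b(x,\cdot)q\,d\Lambda.$$

Jensen's inequality gives $\int q^+\log q^+d\lambda\le I(q)$. For stationary $q$ it follows that

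$$\int q\log q\,d\Lambda=I(q)+\int q^-\log q^-d\lambda\le2I(q).\tag{3.1}$$

We need one half of the Donsker–Varadhan formula [4].

**LEMMA 3.1.** *If $L(x,\beta)<\infty$, there is a stationary $q$ with $b(x,q)=\beta$ and $J(x,q)\le L(x,\beta)$.*

PROOF. We have $I(q)=\sup_f\int[fq-(e^f-1)q^-]\,d\Lambda$, the supremum being over bounded $f$. So $J(x,\cdot)$ is convex and weakly lower semicontinuous in $L^1$. By (3.1) its level sets are uniformly integrable, and hence weakly compact. Therefore

$$\tilde L(\beta)=\inf\{J(x,q):q\text{ stationary},\ b(x,q)=\beta\}$$

is convex and lower semicontinuous, and the infimum is attained when finite.

A bounded nonnegative kernel with an iterate bounded away from zero has left and right eigenfunctions for its spectral radius that are bounded above and away from zero ([8, Chapter III, Theorem 10.1]; see also [11]). Let $l,r$ be these functions for (2.2), with $\int lr\,d\lambda=1$. The eigenvalue is $e^{H(x,\alpha)}$. The flow

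$$q(z)=e^{-H(x,\alpha)}\,l(\xi)\,p(x,z)\,e^{\langle\alpha,b(x,z)\rangle}\,r(\psi)$$

is stationary and satisfies $J(x,q)=\langle\alpha,b(x,q)\rangle-H(x,\alpha)$. Thus the Legendre transform of $\tilde L$ is at least $H(x,\cdot)$. Transforming again gives $\tilde L\le L(x,\cdot)$. □

Deleting transitions from a flow destroys stationarity. We shall restore it using only transitions of moderate probability. Fix an integer $N_0\ge1$ with $mK^2e^{-N_0}\le a/2$, and let

$$\Gamma_x=\{z:\ell(x,z)\le N_0\}.$$

Let $\gamma_x(\xi_0,\xi_m)$ be the product reference measure of the set of $(u_0,\xi_1,\dots,\xi_{m-1},u_{m-1})$ for which all $m$ transitions lie in $\Gamma_x$. Paths with a transition outside $\Gamma_x$ contribute at most $mK^2e^{-N_0}$ to the $m$-step density. Hence

$$1\ge\gamma_x\ge a_0:=a/(2K^m).\tag{3.2}$$

In particular, for $i\le m$, the paths of length $i$ in $\Gamma_x$ that start at a given point have reference measure at least $a_0$. The same is true of those that end at a given point.

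Call a stationary flow *regular* if it is bounded and $q\ge c1_{\Gamma_x}$ everywhere, for some $x$ and some $c>0$. Then $q^-\ge ca_0$, and $q/q^-$ is a bounded transition density. By (3.2), its $m$-step density is bounded below. The associated chain therefore converges to $q^-\lambda$ in total variation at a geometric rate, uniformly in the initial point.

**LEMMA 3.2.** *Fix $x$. Let $v,w$ be functions on $E$, bounded above and away from zero, with the same integral $s>0$. There is a bounded flow $\chi$ of mass $ms$, vanishing off $\Gamma_x$ and bounded away from zero on $\Gamma_x$, such that*

$$\chi^--\chi^+=v-w,\qquad I(\chi)\le ms\log\frac1{a_0}+\int w\log\frac ws\,d\lambda.$$

PROOF. On paths of length $m$, consider the density

$$\frac{v(\xi_0)w(\xi_m)}{s\,\gamma_x(\xi_0,\xi_m)}\,1\{\text{all transitions lie in }\Gamma_x\}.$$

Its first and last marginals are $v$ and $w$. Let $\chi_i$, $0\le i<m$, be the marginal density of transition $i$, and put $\chi=\sum\chi_i$. The difference $\chi^--\chi^+$ telescopes to $v-w$. The upper and lower bounds on $\chi$ follow from (3.2) and the observation after it.

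Set $v_0=v$ and $w_{m-1}=w$, and let all other $v_i,w_i$ equal the constant $s$. Then $\chi_i(z)\le v_i(\xi)w_i(\psi)/(sa_0)$. Since $\chi_i^-$ and $v_i$ have the same mass,

$$I(\chi_i)\le\int\chi_i\log\frac{\chi_i}{v_i(\xi)}\,d\Lambda\le s\log\frac1{a_0}+\int\chi_i^+\log\frac{w_i}s\,d\lambda.$$

Sum over $i$ and use subadditivity. □

A *control of level $N$* is a pair of step functions $(Q_t,\bar\phi(t))$ on $[0,1]$, where each $Q_t$ is a regular flow, $\bar\phi(t)\in\mathbb R^d$, and

$$\ell(\bar\phi(t),z)\le N\quad\text{whenever }Q_t(z)>0.$$

Given $Q$, let $\phi^y$ solve $\dot\phi^y=b(\phi^y,Q_t)$ with $\phi^y(0)=y$. Its cost is

$$F(y)=\int_0^1J(\phi^y(t),Q_t)\,dt.$$

**LEMMA 3.3.** *Let $S_x(\phi)<\infty$ and $h>0$. There are $R\ge N_0$, a summable sequence $\delta_N>0$, and a control of level $N$ for each $N\ge N_0$, with the following properties.*

(i) *For all $y$, $\ \|\phi^y-\phi\|+\|\phi^y-\bar\phi\|\le C_1(|y-x|+\delta_N)$, where $C_1\ge1$ depends only on $K$ and $m$.*

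(ii) $\displaystyle\limsup_N\int_0^1J(\bar\phi(t),Q_t)\,dt\le S_x(\phi)$.

(iii) $\displaystyle\limsup_N\int_0^1\!\int_{\{\ell(\bar\phi(t),\cdot)>R\}}\ell(\bar\phi(t),\cdot)\,Q_t\,d\Lambda\,dt\le h$.

PROOF. For almost every $t$, choose $q_t$ by Lemma 3.1 at $(\phi(t),\dot\phi(t))$. The permissible pairs $(t,q)$ form a Borel subset of $[0,1]\times L^1(\Lambda)$. By the Jankov–von Neumann selection theorem [12, Theorem 18.1], we may take $q_t(z)$ jointly measurable.

Write $\ell_t=\ell(\phi(t),\cdot)$. Both $\int I(q_t)\,dt$ and $\iint\ell_tq_t\,d\Lambda\,dt$ are finite. Choose $R\ge N_0$ with $\iint_{\{\ell_t>R\}}\ell_tq_t\le h$, and define

$$\delta_N=2^{-N}+\iint_{\{\ell_t>N\}}q_t\,d\Lambda\,dt.$$

Then $\sum\delta_N\le1+\iint\ell_tq_t<\infty$.

Given $N$, choose $D\ge2^N$ with $\iint_{\{q_t>D\}}q_t\le2^{-N}$. Let

$$r_t=q_t1\{\ell_t\le N,\ q_t\le D\},\qquad\theta_t=1-\int r_t\,d\Lambda,$$

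$$v_t=(r_t^+-r_t^-)\vee0+\theta_t+D^{-1},\qquad w_t=(r_t^--r_t^+)\vee0+\theta_t+D^{-1}.$$

The functions $v_t,w_t$ have a common integral $s_t$. Because $q_t$ is stationary, $\theta_t\le s_t\le2\theta_t+D^{-1}$. Thus $\int s_t\,dt\le3\delta_N$.

Let $\chi_t$ be the flow constructed in Lemma 3.2 from $\phi(t),v_t,w_t$, and put

$$\hat q_t=\frac{r_t+\chi_t}{1-\theta_t+ms_t}.$$

This flow is regular and vanishes where $\ell_t>N$. The denominator is at least 1, so $\hat q_t\le q_t$ where $\ell_t>N_0$. Also $\int|\hat q_t-q_t|\,d\Lambda\le2ms_t$, and hence

$$\int_0^1|b(\phi(t),\hat q_t)-\dot\phi(t)|\,dt\le6mK\delta_N.\tag{3.3}$$

We next bound the cost. We have

$$\int\ell_t\hat q_t\le\int\ell_tq_t+N_0ms_t,\qquad I(\hat q_t)\le I(r_t)+I(\chi_t).$$

Write $I(r_t)=\int r_t\log r_t-\int r_t^-\log r_t^-$. Since $r_t\le q_t$ and $r_t\to q_t$ a.e., (3.1) and dominated convergence give $\int I(r_t)\,dt\to\int I(q_t)\,dt$.

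Further, $w_t\le q_t^-+2$ and $w_t\to0$ in $L^1(dt\,d\lambda)$, so $\iint w_t\log^+w_t\to0$. Since $s_t\le3$ and $\int s_t\,dt\to0$, we also have $\int s_t|\log s_t|\,dt\to0$. Lemma 3.2 now gives $\int I(\chi_t)\,dt\to0$. Consequently,

$$\limsup_N\int_0^1J(\phi(t),\hat q_t)\,dt\le S_x(\phi).\tag{3.4}$$

It remains to discretize time. Divide $[0,1]$ into equal intervals, choose a uniform random point in each, and let $t^*$ be the point chosen in the interval containing $t$. For integrable $f$, continuity of translation in $L^1$ shows that $E\int|f(t^*)-f(t)|\,dt\to0$ as the mesh tends to zero. We can therefore fix a mesh below $\delta_N$, and points outside the exceptional null set, so that this $L^1$ error is at most $\delta_N$ for each of the functions

$$J(\phi(t),\hat q_t),\qquad b(\phi(t),\hat q_t),\qquad\int_{\{\ell_t>R\}}\ell_t\hat q_t\,d\Lambda.$$

Set $Q_t=\hat q_{t^*}$ and $\bar\phi(t)=\phi(t^*)$. Then (ii) follows from (3.4), and (iii) from the choice of $R$. Finally, (i) follows from (3.3), the bound $\|\bar\phi-\phi\|\le K\delta_N$ and Gronwall's inequality. □

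## 4. Lower bounds

We now assume B1–B3 and $\sum1/\mu_k=\infty$. We may suppose that $\mu_k\to\infty$, since a bounded sequence can be replaced by $k\mu_k$. Put

$$\rho_N=\frac1{2eK_1\mu_N}.$$

A control of level $N$ *covers* $y$ if $\|\phi^y-\bar\phi\|\le\rho_N/2$.

Lemma 3.3 bounds the cost evaluated along $\bar\phi$, whereas the controlled process follows $\phi^y$. The next lemma lets us compare the two. It is a Remez inequality, and the interpolation argument is the one used by Nazarov, Sodin and Volberg [13, Section 4].

**LEMMA 4.1.** *Let $1\le n\le N$ be integers and suppose $\ell(x,z)\le n$. Then, for $t\ge0$,*

$$\operatorname{vol}\{y\in\{x\}^{\rho_N}:\ell(y,z)\ge nt\}\le2e^2d\,e^{-t}\operatorname{vol}\{x\}^{\rho_N}.$$

PROOF. For a unit vector $v$, let $g(s)=p(x+s\rho_Nv,z)/K$ on $[0,1]$. Then

$$g(0)\ge e^{-n},\qquad|g^{(n)}|/n!\le(2e)^{-n}\le e^{-n}/2.$$

Suppose that $\{g\le e^{-nt}\}$ has length $\kappa>0$. This set contains points $s_1<\dots<s_n$ with $s_j-s_i\ge(j-i)\kappa/n$. Lagrange's formula with remainder, evaluated at 0, gives

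$$\frac{e^{-n}}2\le e^{-nt}\sum_{i=1}^n\frac{(n/\kappa)^{n-1}}{(i-1)!\,(n-i)!}\le e^{-nt}\Big(\frac{2e}\kappa\Big)^{n-1}\le\frac{e^{-nt}}2\Big(\frac{2e}\kappa\Big)^n.$$

Hence $\kappa\le2e^{2-t}$. Integrate in polar coordinates. □

The divergence of $\sum1/\mu_k$ is used only in the following lemma.

**LEMMA 4.2.** *Let $S_x(\phi)<\infty$ and $h>0$. There are arbitrarily small $r>0$ for which some control covers every $y\in\{x\}^r$, satisfies $\|\phi^y-\phi\|\le h$ for these $y$, and has*

$$\operatorname{vol}\{y\in\{x\}^r:F(y)>S_x(\phi)+h\}\le h\operatorname{vol}\{x\}^r.$$

PROOF. Let $C_2=4e^2d(4C_1e^K)^d$. Apply Lemma 3.3 with $h^2/(4C_2)$ in place of $h$, and put $r=\rho_N/(4C_1)$. Since $\sum\delta_N<\infty=\sum\rho_N$, we have $\delta_N\le r$ for infinitely many $N$. Consider only such $N$, taken large. The first two assertions follow from Lemma 3.3(i). By Lemma 3.3(ii),

$$F(y)\le S_x(\phi)+\frac h2+V(y),$$

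where

$$V(y)=\iint[\ell(\phi^y(t),z)-\ell(\bar\phi(t),z)]_+\,Q_t(z)\,d\Lambda\,dt.$$

If $\ell(\bar\phi(t),z)\le R$, the bracket is at most $-\log(1-\rho_Ne^R)$ by B1. This tends to zero.

If $R<\ell(\bar\phi(t),z)\le N$, apply Lemma 4.1 with $n=\lceil\ell(\bar\phi(t),z)\rceil$. It shows that the mean of $\ell(\cdot,z)$ over $\{\bar\phi(t)\}^{\rho_N}$ is at most $4e^2d\,\ell(\bar\phi(t),z)$. The map $y\mapsto\phi^y(t)$ sends $\{x\}^r$ into this ball, and its inverse is $e^K$-Lipschitz. So the mean of $\ell(\phi^y(t),z)$ over $y\in\{x\}^r$ is at most $C_2\,\ell(\bar\phi(t),z)$.

By Lemma 3.3(iii), the mean of $V$ over $\{x\}^r$ is at most $h^2/2$ for large $N$. Markov's inequality completes the proof. □

We now pass from controls to probabilities. Given a step function $Q$ of regular flows, let $\bar P$ be the law under which $\xi_0=\xi$ and transition $n$ is drawn with density $Q_{n\varepsilon}/Q^-_{n\varepsilon}$, for $0\le n<1/\varepsilon$. The state is still computed from (1.1). Under $\bar P$, the law of the transitions does not depend on the starting state.

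**LEMMA 4.3.** *If $X_0=y$, then*

$$\bar P\{\|x^\varepsilon-\phi^y\|>\varepsilon^{1/4}\}\le C\varepsilon^{1/6}.$$

*The total variation distances between the law of $\zeta_n$ and $Q_{n\varepsilon}\Lambda$ have sum at most $C$. The constant depends only on $K,m,d$, the number of steps of $Q$ and a lower bound for the $m$-step densities. Both assertions remain true if the law of transition 0 is changed.*

PROOF. The second assertion follows from geometric ergodicity on each interval where $Q$ is constant. Geometric ergodicity also makes the covariances summable in

$$W_n=\varepsilon\sum_{i<n}[b(\phi^y(i\varepsilon),\zeta_i)-b(\phi^y(i\varepsilon),Q_{i\varepsilon})],$$

and gives $\bar E|W_n|^2\le C\varepsilon$. The increments of $W_n$ are at most $2K\varepsilon$. Sampling on a time grid with mesh of order $\varepsilon^{1/3}$ therefore gives $\bar E\max_n|W_n|^2\le C\varepsilon^{2/3}$.

By Gronwall's inequality, $\|x^\varepsilon-\phi^y\|\le C(\max_n|W_n|+\varepsilon)$. Now apply Chebyshev's inequality. All estimates are uniform in the initial noise state, and a single transition contributes $O(\varepsilon)$, which proves the last statement. □

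**LEMMA 4.4.** *Fix a control, and let $Y$ be the set of covered points $y$ with $F(y)<\infty$. Put $A_\varepsilon(y)=\{\|x^\varepsilon-\phi^y\|\le\varepsilon^{1/5}\}$.*

(a) *For each $\xi$ and almost every $y\in Y$, along $\varepsilon=1/n$,*

$$\liminf_\varepsilon\varepsilon\log P_{y,\xi}(A_\varepsilon(y))\ge-F(y).$$

(b) *Under B4, for every $y\in Y$,*

$$\liminf_{\varepsilon\to0}\ \inf_{\xi\in E,\ |y'-y|\le2\varepsilon^{1/4}}\varepsilon\log P_{y',\xi}(A_\varepsilon(y))\ge-F(y).$$

PROOF. Let $N$ be the level. Fix $y\in Y$, write $A=A_\varepsilon(y)$, and start at $(y',\xi)$ with $|y'-y|\le2\varepsilon^{1/4}$. For part (b) only, change $\bar P$ by drawing transition 0 with density proportional to $1_{\Gamma_y}(\xi,\cdot,\cdot)$. This density is at most $1/a_0$. In either case, let $\pi_n$ denote the density used at step $n$.

The estimates through (4.3) are uniform in $y'$ and $\xi$. Lemma 4.3 gives $\bar P(A)\to1$. By a change of measure and Jensen's inequality,

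$$\varepsilon\log P_{y',\xi}(A)\ge\varepsilon\log\bar P(A)-\frac{1}{\bar P(A)}\bar E\Big[1_A\,\varepsilon\sum_n\big(\log\pi_n(\zeta_n)+\ell(X_n,\zeta_n)-\log K\big)\Big].\tag{4.1}$$

The $\pi_n$ are uniformly bounded, so $\log\pi_n(\zeta_n)$ has a uniformly bounded conditional second moment given $\xi_n$. The Cauchy–Schwarz inequality and Lemma 4.3 give

$$\bar E\Big[1_A\,\varepsilon\sum_n\log\pi_n(\zeta_n)\Big]\to\int_0^1I(Q_t)\,dt.\tag{4.2}$$

We split $\ell$ at the height $T=(d+2)N\log(1/\varepsilon)$. Define

$$\ell_\varepsilon(t,z)=\sup\{\ell(x',z)\wedge T:|x'-\phi^y(t)|\le2\varepsilon^{1/5}\}.$$

This converges pointwise to $\ell(\phi^y(t),z)$. If $p(\phi^y(t),z)\ge4K\varepsilon^{1/5}$, then $\ell_\varepsilon(t,z)\le\ell(\phi^y(t),z)+\log2$. Otherwise,

$$\ell_\varepsilon(t,z)\le T\le5(d+2)N\,[\ell(\phi^y(t),z)+\log4].$$

Since $F(y)<\infty$, dominated convergence applies with respect to $Q_t\,d\Lambda\,dt$.

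For small $\varepsilon$, on $A$ we have $\ell(X_n,\zeta_n)\wedge T\le\ell_\varepsilon(t,\zeta_n)$ when $n\varepsilon\le t<(n+1)\varepsilon$. Replacing the law of $\zeta_n$ by $Q_t\Lambda$ causes a total error $O(\varepsilon T)$, by Lemma 4.3. Therefore

$$\limsup_\varepsilon\bar E\Big[1_A\,\varepsilon\sum_n\ell(X_n,\zeta_n)\wedge T\Big]\le\iint\ell(\phi^y(t),\cdot)\,Q_t\,d\Lambda\,dt.\tag{4.3}$$

Because $y$ is covered, for small $\varepsilon$ the remaining part of $\ell$ contributes at most

$$R_\varepsilon(y',\xi)=\bar E\,\varepsilon\sum_nf_n(X_n,\zeta_n),$$

where

$$f_n(x',z)=[\ell(x',z)-T]_+\,1\{|x'-\bar\phi(n\varepsilon)|\le\rho_N\}.$$

By (4.1)–(4.3), it suffices to show that $R_\varepsilon\to0$ in the appropriate sense. Lemma 4.1, with both integers equal to $N$, gives

$$\int f_n(x',z)\,dx'\le Ce^{-T/N}=C\varepsilon^{d+2}\quad\text{whenever }Q_{n\varepsilon}(z)>0.\tag{4.4}$$

For (a), fix the sequence of transitions. The map $y'\mapsto X_n$ multiplies distances by at least $(1-K\varepsilon)^n$, which is bounded below for small $\varepsilon$ and $n<1/\varepsilon$. It therefore carries Lebesgue measure to a measure with bounded density. Since $\bar P$ does not depend on $y'$, (4.4) gives

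$$\int R_\varepsilon(y',\xi)\,dy'\le C\varepsilon^{d+2}.$$

This is summable along the reciprocals of the integers. Along that sequence, $R_\varepsilon(y,\xi)\to0$ for almost every $y$.

For (b), the term $n=0$ vanishes for small $\varepsilon$, because $\ell(y',\cdot)\le N_0+1$ on $\Gamma_y$. For $n\ge1$, condition on $(X_{n-1},\xi_{n-1})$. The variables $(u_{n-1},\xi_n,u_n,\xi_{n+1})$ then have density at most $C1\{Q_{n\varepsilon}(\zeta_n)>0\}$ with respect to the product reference measure. The transition $\zeta_n$ does not involve $u_{n-1}$. Integrate first in $u_{n-1}$. By B4, the image of $\nu$ under $u_{n-1}\mapsto X_n$ has density at most $K\varepsilon^{-d}$. Hence (4.4) gives $R_\varepsilon\le C\varepsilon^2$, uniformly. □

PROOF OF THEOREM 1.1(a). By Theorem 2.1, only (1.3) remains. Fix $\xi$. For $O$ in a countable base of $C[0,1]$ and rational $c>0$, define the Borel set

$$\mathcal B(O,c)=\Big\{y:\liminf_n\frac1n\log P_{y,\xi}\{x^{1/n}\in O\}<-c\Big\}.$$

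By the Lebesgue density theorem, almost every $x$ is a density point of each of these sets to which it belongs. Fix such an $x$.

Suppose $\phi\in O$ and $S_x(\phi)<c$. Choose $h<1/2$ so that $S_x(\phi)+h<c$ and $\{\phi\}^{2h}\subset O$. By Lemmas 4.2 and 4.4(a), the set $\mathcal B(O,c)$ occupies at most half of $\{x\}^r$ for arbitrarily small $r$. So $x$ is not a density point of this set, and hence does not belong to it. As $O$, $c$ and $\phi$ were arbitrary, (1.3) follows. □

For part (b), we first steer the process to one of the good points supplied by Lemma 4.2.

**LEMMA 4.5.** *Assume B4, and let $x_\varepsilon\to x$. There are $\beta_0\in\{0\}^K$ and positive constants $c_0,C_3,\tau_0$ such that, for $0<\tau\le\tau_0$, $y\in\{x+\tau\beta_0\}^{c_0\tau}$ and any $\xi_\varepsilon$,*

$$\liminf_\varepsilon\varepsilon\log P_{x_\varepsilon,\xi_\varepsilon}\{|X_{\lfloor\tau/\varepsilon\rfloor}-y|\le2\varepsilon^{1/4}\}\ge-C_3\tau.$$

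PROOF. Apply Lemma 3.2 with $v=w=1$ and divide by $m$. This gives a regular flow $q^0$ that vanishes off $\Gamma_x$ and is bounded below on $\Gamma_x$. Put $\beta_0=b(x,q^0)$.

For each $(\xi,\psi)$, center $b(x,\xi,\cdot,\psi)$ by subtracting its $\nu$-mean over the corresponding section of $\Gamma_x$. Call the result $\tilde b$, and set $\tilde b=0$ off $\Gamma_x$ and on sections of measure zero. For $\eta$ in a small ball $\{0\}^{\eta_0}$, the flows

$$q^\eta=q^0+\langle\eta,\tilde b\rangle$$

have the same marginals as $q^0$. They vanish off $\Gamma_x$ and are regular with uniform constants. Moreover,

$$b(x,q^\eta)=\beta_0+\Sigma\eta,\qquad\Sigma=\int\tilde b\,\tilde b^{\,T}d\Lambda.$$

The matrix $\Sigma$ is positive definite, because $\Lambda(\Gamma_x)>0$ and the laws in B4 do not charge hyperplanes. Let $c_0=\eta_0/(2|\Sigma^{-1}|)$, where $|\Sigma^{-1}|$ is the operator norm.

For $K\tau\le1$, the solution of $\dot\phi=b(\phi,q^\eta)$ starting at $x_\varepsilon$ satisfies

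$$\phi(\tau)=x+\tau(\beta_0+\Sigma\eta)+\Delta(\eta),\qquad|\Delta(\eta)|\le2|x_\varepsilon-x|+K^2\tau^2,$$

with $\Delta$ continuous. If $\tau_0$ is small, then $|\Delta|\le c_0\tau$ for small $\varepsilon$. The map

$$\eta\mapsto\tau^{-1}\Sigma^{-1}(y-x-\tau\beta_0-\Delta(\eta))$$

then sends $\{0\}^{\eta_0}$ into itself. Brouwer's theorem gives an $\eta$, depending on $\varepsilon$, with $\phi(\tau)=y$.

Use the constant flow $q^\eta$ to define $\bar P$. By Lemma 4.3, the event in the statement has $\bar P$-probability tending to 1. After decreasing $\tau_0$, we have $|X_n-x|\le e^{-N_0}/2$ for $n\le\tau/\varepsilon$ and small $\varepsilon$. Thus $p(X_n,\cdot)\ge Ke^{-N_0}/2$ on $\Gamma_x$. At each step, the ratio of the true density to the controlled density is therefore at least a constant $e^{-C_3}$. □

PROOF OF THEOREM 1.1(b). Let $S_x(\phi)<\infty$ and $0<h<(c_0/(K+c_0))^d$. Take a small $r$ from Lemma 4.2, and put $\tau=r/(K+c_0)$. The ball $\{x+\tau\beta_0\}^{c_0\tau}$ lies in $\{x\}^r$ and occupies a fraction greater than $h$ of it. It therefore contains a covered point $y$ with $F(y)\le S_x(\phi)+h$.

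Apply Lemma 4.5, the Markov property at step $\lfloor\tau/\varepsilon\rfloor$, and Lemma 4.4(b). Since all paths involved are $K$-Lipschitz,

$$\liminf_\varepsilon\varepsilon\log P_{x_\varepsilon,\xi_\varepsilon}\{\|x^\varepsilon-\phi\|\le2h+2K\tau\}\ge-S_x(\phi)-h-C_3\tau.$$

Both $h$ and $\tau$ can be taken arbitrarily small. This proves (1.3), and Theorem 2.1 supplies the rest. □

## 5. Counterexamples

Suppose now that $\sum1/\mu_k<\infty$. We build a process that can make sustained progress to the right only inside a narrow double cone. A continuous path can cross the vertex with finite action, but the increments are too wide to do so. We then add strips that permit a crossing for some values of $\varepsilon$ and not for others.

The first ingredient is a flat function with an integrable logarithm. The infinite convolution used below is classical [9, Section 1.3].

**LEMMA 5.1.** *There is a nondecreasing $g:\mathbb R\to[0,1]$ in $C^\mu$ that vanishes on $(-\infty,0]$ and satisfies*

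$$I_g:=\int_0^\infty\log\frac1{g(t)}\,dt\le4\sum_k\frac1{\mu_k}.$$

PROOF. Let $l_k=1/(k\mu_k)$, and let $g$ be the distribution function of $\sum l_kV_k$, where the $V_k$ are independent and uniform on $[0,1]$. Differentiating a convolution with the uniform density on $[0,l_j]$ produces a difference quotient with step $l_j$. Hence

$$|g^{(k)}|\le\frac{2^k}{l_1\cdots l_k}=2^kM_k.$$

For $s>0$, put $n(s)=\#\{k:l_k>s\}$ and $t(s)=\sum_k(l_k\wedge s)=\int_0^sn$. The event that $l_kV_k\le s$ for all $k$ gives

$$\log\frac1{g(t(s))}\le\sum_k\log^+\frac{l_k}s=\int_s^\infty\frac{n(u)}u\,du.$$

Also $g=1$ beyond $t(l_1)$. Substituting $t=t(s)$, and then using Fubini's theorem and the inequalities of Cauchy–Schwarz and Hardy, we obtain

$$I_g\le\int_0^\infty n(u)\Big(\frac1u\int_0^un\Big)du\le2\int_0^\infty n^2=2\sum_k(2k-1)l_k\le4\sum_k\frac1{\mu_k}.\qquad\square$$

*Dynamics.* There are three moves,

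$$v_0=(-3,0),\qquad v_+=(1,1),\qquad v_-=(1,-1).$$

We call $v_\pm$ the forward moves. The value of $b$ is the chosen move plus $\sigma$ times an independent uniform point of the unit disk. We take $\sigma=0$ for discrete increments and $\sigma=1/16$ to obtain B4.

Let $r_j=2^{-20j}$, and define

$$W(t)=\sum_{j\ge1}g(t-2^{-5}r_j)\,g(2^{10}r_j-t),$$

$$f_0(x)=g(x_1-32x_2)\,g(x_1+32x_2)+W(x_1),\qquad f(x)=\frac{f_0(x)+f_0(-x)}6.$$

Since $f_0$ vanishes for $x_1\le0$, we have $0\le f\le1/3$.

The class $C^\mu$ is closed under affine substitutions. It is closed under products by Leibniz's rule and the monotonicity of $\mu_k$. The summands of $W$ thus obey common $C^\mu$ bounds, and they have disjoint supports. The $k$th derivative of summand $j$ is bounded by $2^{10}r_j$ times the common bound on the next derivative, so the series converges in every $C^k$. It follows that $f\in C^\mu$.

*Noise models.* We treat two versions together.

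I. The space $E$ is a single point. Each forward move has probability $f(X_n)$, and $v_0$ has probability $1-2f(X_n)$.

II. The space $E=\{0,+,-\}$ records the previous move. After a forward move, the probabilities are as in I. After $v_0$, each move has probability $1/3$.

With uniform reference measures, both versions satisfy B1 and B3. Assumption B2 is trivial in I. In II it holds with $m=2$, since every two-step transition probability is at least $1/9$.

We use two properties common to both versions. Each forward move always has probability at least $f(X_n)$. A forward move immediately after another forward move requires $f(X_n)>0$.

Let

$$G=\{x:-1/2<x_1<-1/4,\ |x_2|<|x_1|/64\}.$$

**LEMMA 5.2.** *Suppose that $W=0$ on $[7\varepsilon,10\varepsilon]$ and $X_0\in G$. Then, almost surely, the first coordinate of $X_n$ never exceeds $10\varepsilon$.*

PROOF. Suppose it first does so at index $k$. Clearly $k\ge3$. Three consecutive moves that include $v_0$ change the first coordinate by at most $(-3+2+3/16)\varepsilon<0$. So moves $k-3$, $k-2$ and $k-1$ are all forward, and $f$ is positive at both $X_{k-2}$ and $X_{k-1}$.

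The first coordinates of these two points lie in $[7\varepsilon,10\varepsilon]$, where $W$ vanishes. Their second coordinates therefore have absolute value below $10\varepsilon/32$. But a forward move changes the second coordinate by at least $15\varepsilon/16$, a contradiction. □

**LEMMA 5.3.** *For every $x\in G$ and $\xi\in E$,*

$$\limsup_n\frac1n\log P_{x,\xi}\{x_1^{1/n}(1)\ge1/3\}\ge-\log24-128I_g.$$

PROOF. The distance from $x_1$ to $\mathbb Z$ exceeds $1/4$. For each $j$, one of the two integers $n\in\{2^{20j},2^{20j}+1\}$ therefore satisfies $\operatorname{dist}(nx_1,\mathbb Z)\ge1/8$. Take this $n$ and put $\varepsilon=1/n$, so that $r_j/2\le\varepsilon\le r_j$.

Let $s=x_2/x_1$. Define $y_0=x$ and $y_{k+1}=y_k+\varepsilon v_\pm$, choosing the minus sign exactly when $y_{k,2}\ge sy_{k,1}$. By induction, $|y_{k,2}-sy_{k,1}|\le2\varepsilon$. Put $t_k=|y_{k,1}|$. The choice of $n$ gives $t_k\ge\varepsilon/8$.

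We claim that

$$f(x')\ge g(t_k/4)^2/6\quad\text{whenever }|x'-y_k|\le\varepsilon/32.\tag{5.1}$$

If $t_k\ge512\varepsilon$, then

$$|x_1'|-32|x_2'|\ge t_k/2-66\varepsilon\ge t_k/4,$$

and the first term of $f_0$ gives (5.1). If $t_k<512\varepsilon$, we use

$$\big||x_1'|-t_k\big|\le t_k/4,\qquad2^{-5}r_j\le t_k/2,\qquad2^{10}r_j\ge2t_k.$$

Summand $j$ of $W$ then gives (5.1).

Given $|X_k-y_k|\le\varepsilon/32$, the conditional probability that $|X_{k+1}-y_{k+1}|\le\varepsilon/32$ is at least $f(X_k)/4$. This is clear for $\sigma=0$. For $\sigma=1/16$, after the correct move the new point is uniform on a disk of radius $\varepsilon/16$ that contains $\{y_{k+1}\}^{\varepsilon/32}$. Hence

$$\varepsilon\log P_{x,\xi}\{|X_n-y_n|\le\varepsilon/32\}\ge-\log24-2\varepsilon\sum_{k<n}\log\frac1{g(t_k/4)}.$$

The intervals $(t_k-\varepsilon/8,t_k)$ lie in $(0,\infty)$ and cover each point at most twice. Since $g$ is nondecreasing,

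$$\varepsilon\sum_{k<n}\log\frac1{g(t_k/4)}\le16\int_0^\infty\log\frac1{g(t/4)}\,dt=64I_g.$$

Finally, $y_{n,1}=x_1+1>1/2$, so the event just estimated implies the one in the statement. □

PROOF OF THEOREM 1.2. Let $A=\{\phi:\phi_1(1)>1/4\}$ and $A'=\{\phi:\phi_1(1)\ge1/3\}$. The set $A$ is open, and $A'\subset A$ is closed.

(a) If a functional $S$ satisfied (1.2), Lemma 5.3 would give $\inf_{A'}S<\infty$. Then (1.3) would force $P_{x,\xi}\{x^{1/n}\in A\}>0$ for all large $n$. However, $W$ vanishes on $[2^{-10}r_j,2^{-5}r_j]$. By Lemma 5.2, this probability is zero for every $n=2^{20j+10}$.

(b) Use the same construction with $W$ replaced by 0. Lemma 5.2 gives $P_{x,\xi}\{x^\varepsilon\in A\}=0$ for all $\varepsilon\le1/40$.

On the other hand, repeating one forward move and applying Jensen's inequality to the disk variable gives

$$H(y,\alpha)\ge\log f(y)+\alpha_1+|\alpha_2|.$$

So $L(y,(1,s))\le\log(1/f(y))$ for $|s|\le1$. The path $\phi(t)=x+t(1,x_2/x_1)$ belongs to $A$ and satisfies $f(\phi(t))\ge g(|x_1+t|/2)^2/6$. Hence $S_x(\phi)\le\log6+8I_g<\infty$. □

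## 6. On the hypotheses

6.1. *The restrictions in Theorem 1.1(a).* Let $d=1$ and let $E$ be a single point. Take the increment $+1$ with probability $\frac12\sin^2\pi x$, and $-1$ otherwise. This model is analytic.

For $-1/2<x<0$, the path $x+t$ has finite action and ends above $1/2$. Yet the walk cannot pass 0 when $x/\varepsilon$ is an integer. Thus (1.3) fails along $\varepsilon=1/n$ at every rational $x$ in this interval. If $\varepsilon$ tends to zero through all real values, it fails at every $x$ in the interval. Without B4, therefore, one can dispense neither with an exceptional set nor with a restriction on $\varepsilon$.

6.2. *Recurrence after several steps.* Hypothesis (i) of [5, Lemma 4.1] includes a parenthetical alternative, in which the bounds on the density are required only after finitely many steps. Version II of our example, with $\sigma=0$, satisfies this alternative and the Lipschitz hypotheses of that lemma. It has no L.D.P., so by [5, Theorem 3.2] it cannot satisfy Assumption A3 of that paper. The alternative, read literally, therefore needs an additional condition.

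The argument in [5] remains valid when each one-step density is either identically zero in $x$ or bounded below by a common positive constant, as in the routing application there. When the zeros depend on the state, Theorem 1.1 recovers the L.D.P., in the forms stated, from smoothness of Gevrey order 2. Theorem 1.2 shows that no larger order suffices.

## REFERENCES

[1] Agazzi, A., Andreis, L., Patterson, R. I. A. and Renger, D. R. M. (2022). Large deviations for Markov jump processes with uniformly diminishing rates. *Stochastic Process. Appl.* **152** 533–559. arXiv:2102.13040.

[2] Agazzi, A., Dembo, A. and Eckmann, J.-P. (2018). Large deviations theory for Markov jump models of chemical reaction networks. *Ann. Appl. Probab.* **28** 1821–1855.

[3] Azencott, R. and Ruget, G. (1977). Mélanges d'équations différentielles et grands écarts à la loi des grands nombres. *Z. Wahrsch. verw. Gebiete* **38** 1–54.

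[4] Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time. I. *Comm. Pure Appl. Math.* **28** 1–47.

[5] Dupuis, P. (1988). Large deviations analysis of some recursive algorithms with state dependent noise. *Ann. Probab.* **16** 1509–1536.

[6] Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

[7] Dupuis, P., Ramanan, K. and Wu, W. (2016). Large deviation principle for finite-state mean field interacting particle systems. arXiv:1601.06219.

[8] Harris, T. E. (1963). *The Theory of Branching Processes.* Springer, Berlin.

[9] Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

[10] Hult, H., Lindhe, A., Nyquist, P. and Wu, G.-J. (2025). A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529.

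[11] Iscoe, I., Ney, P. and Nummelin, E. (1985). Large deviations of uniformly recurrent Markov additive processes. *Adv. in Appl. Math.* **6** 373–412.

[12] Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

[13] Nazarov, F., Sodin, M. and Volberg, A. (2004). Lower bounds for quasianalytic functions. I. How to control smooth functions. *Math. Scand.* **95** 59–79. arXiv:math/0208233.

[14] Patterson, R. I. A. and Renger, D. R. M. (2018). Large deviations of reaction fluxes. arXiv:1802.02512.

[15] Shwartz, A. and Weiss, A. (2005). Large deviations with diminishing rates. *Math. Oper. Res.* **30** 281–310.
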